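# VARIATIONAL INCLUSIONS WITH SUMS OF PSEUDOMONOTONE OPERATORS ON BOUNDED SETS: DIMENSION-FREE BUT EXPONENTIAL EVALUATION COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex set in a real Hilbert space. We study the inclusion $0\in\sum_iA_ix+Mx$, where $M$ is maximal monotone with domain in $C$, and the $A_i$ are finitely or countably many uniformly continuous pseudomonotone (or quasimonotone) operators on $C$ with summable supremum norms. The sum need not be pseudomonotone, and no Minty condition or weak continuity is assumed. We give an implicit rule that finds approximate solutions with a number of operator evaluations independent of the dimension and of the number of summands.

Suppose that $C$ has diameter at most $D$, the Lipschitz constants add up to at most $L$, and the supremum norms add up to at most $LD$. For large $\kappa$, the worst-case number of evaluations that deterministic methods need to reach the gap $LD^2/\kappa$ then lies between $\exp(c\kappa^2)$ and $\exp(c'\kappa^2\log^2\kappa)$. Three pseudomonotone summands already require $\exp(c\kappa^{1/3})$ evaluations. If $M$ is strongly monotone, exact solutions exist and the outputs approach the solution set in norm. We apply the results to systems of variational inclusions.

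**Key Words and Phrases:** Pseudomonotone operator, quasimonotone operator, system of variational inclusions, implicit rule, evaluation complexity.

**2020 Mathematics Subject Classification:** 47H05, 47H10, 47J20, 47J22, 47J25, 68Q17.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The variational inequality problem (VIP) for $A:C\to H$ asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. If $A$ is pseudomonotone, every solution satisfies the Minty inequality

$$\langle Ax,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$

The extragradient method [17] and its line-search variants [19, 22] rest on (1.1). For one Lipschitzian pseudomonotone operator they reach relative accuracy $1/\kappa$ with $O(\kappa^2)$ evaluations in any dimension [5].

Ceng, Petruşel, Qin and Yao [3] combined a uniformly continuous pseudomonotone VIP with fixed point problems and with the system

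$$\begin{cases}0\in\mu_1(B_1v+F_1u)+u-v,\\ 0\in\mu_2(B_2u+F_2v)+v-u,\end{cases}\tag{1.2}$$

where $F_1,F_2$ are maximal monotone and $B_1,B_2$ are inverse-strongly monotone. They assume that all these problems have a common solution and, under further hypotheses, obtain strong convergence to one. The pseudomonotone operator thus stands beside the system but does not enter it.

We ask whether pseudomonotone operators $A_1,A_2$ can be put inside:

$$\begin{cases}0\in\mu_1(B_1v+A_1u+F_1u)+u-v,\\ 0\in\mu_2(B_2u+A_2v+F_2v)+v-u.\end{cases}\tag{1.3}$$

In the product space, (1.3) is a special case of

$$0\in Ax+Mx,\qquad A=\sum_iA_i,\tag{1.4}$$

with pseudomonotone $A_i$ and maximal monotone $M$.

The difficulty is that addition destroys pseudomonotonicity and (1.1). For example, $Ax=(2-x)+(-2)$ on $[-1,1]$ has no point satisfying (1.1). In fact, every bounded field in $\mathbb R^n$ is a sum of $n+1$ pseudomonotone operators: subtract a constant vector to make all coordinates positive, and treat each coordinate separately. This is an elementary counterpart of Debreu's theorem on aggregate demand [6].

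For general Lipschitzian fields, the number of evaluations grows exponentially with the dimension [1, 12]. In infinite dimensions, even approximate solutions may fail to exist [18]. Dimension-free methods for nonmonotone problems have relied on conditions such as (1.1), its weak form [8], semimonotonicity [9], or controlled expansion [7]. We know of no earlier dimension-free bound for the sum of two arbitrary Lipschitzian pseudomonotone operators.

We take $C$ bounded, $\operatorname{dom}M\subset C$, and uniformly continuous summands with summable supremum norms. Our results are as follows.

- Problem (1.4) can be solved to any accuracy with a number of evaluations independent of the dimension and of the number of summands (Theorem 3.1). The summands may be merely quasimonotone, and only their sum is evaluated.
- If $M$ is strongly monotone, (1.4) has exact solutions, and the outputs approach the solution set in norm (Theorem 3.2). Both theorems apply to (1.3) when the maps $I-\mu_iB_i$ are nonexpansive (Corollary 3.1).
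- For Lipschitzian summands, normalized as in the abstract, the deterministic complexity at relative accuracy $1/\kappa$ is $\exp(\kappa^{2+o(1)})$ (Theorem 3.3).
- Already for three summands, no deterministic bound polynomial in $\kappa$ and the dimension is possible (Theorem 3.4).

Only evaluations are counted. The implicit step of our rule is a finite-dimensional fixed point problem built from stored data, and we do not bound its arithmetic cost.

Several tools are borrowed. The implicit step adapts defensive forecasting [23] and deterministic calibration [15]. The output step uses the modes of a Gaussian density estimate, as in the mean shift method [11]. The lower bounds draw on the path constructions of [12, 18], on the use of codes in [20], and on the complexity of Sperner's lemma [4]. The main new ingredient is Lemma 3.2: on a distribution that is thin in every direction, a quasimonotone operator is almost monotone on average. Unlike quasimonotonicity itself, this property survives addition.

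## 2. Preliminaries

An operator $B:C\to H$ is called

(a) *monotone* if $\langle Bx-By,x-y\rangle\ge0$;

(b) *pseudomonotone* if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$;

(c) *quasimonotone* if $\langle Bx,y-x\rangle>0$ implies $\langle By,y-x\rangle\ge0$,

in each case for all $x,y\in C$. Clearly (a) implies (b), and (b) implies (c). Multiplication by a positive function preserves (b).

For a maximal monotone $M$ and $\eta>0$, the resolvent $J^M_\eta=(I+\eta M)^{-1}$ maps $H$ nonexpansively into $\operatorname{dom}M$. We measure the error of $x\in C$ in (1.4) by

$$\operatorname{gap}(x)=\sup\{\langle Ax+v^*,x-v\rangle: v^*\in Mv\};$$

compare the enlargement in [2]. If $M$ is the normal cone operator $N_C$, this is the usual gap $\sup_{v\in C}\langle Ax,x-v\rangle$ of the VIP. The choice $v=J_1^M(x-Ax)$, $v^*=x-v-Ax$ gives

$$\|x-J_1^M(x-Ax)\|^2\le\operatorname{gap}(x).\tag{2.1}$$

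Together with the monotonicity of $M$, this shows that the gap vanishes exactly at the solutions.

A *method* knows $H$, $C$, $M$ and the numerical parameters of the problem. It evaluates $A$ at points of $C$ and returns a point of $C$. Each of these points may be an arbitrary deterministic function of the earlier answers.

**Lemma 2.1** (see [21]). *For $b>0$ there is a map $\phi$ from $H$ into a Hilbert space such that $\langle\phi(x),\phi(y)\rangle=\exp(-b\|x-y\|^2/2)$.*

**Lemma 2.2** (see [13]). *If $v$ is uniformly distributed on $\{\pm r^{-1/2}\}^r$ and $\|x\|\le1$, then $\mathbb P(|\langle x,v\rangle|>\delta)\le2e^{-r\delta^2/2}$ for $\delta>0$.*

**Lemma 2.3** (see [14]). *Given $n\ge2$ vectors of norm at most $R$ and $0<\delta<R^2$, there is a linear map into $\mathbb R^r$, with $r=O(R^4\delta^{-2}\log n)$, that changes their inner products and squared norms by at most $\delta$.*

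Divide the triangle $\{y\in\mathbb R_+^3:y_1+y_2+y_3=1\}$ into $n^2$ congruent triangles in the standard way. A *Sperner colouring* assigns colours $1,2,3$ to the vertices and does not use colour $i$ on the side $y_i=0$.

**Lemma 2.4** (see [4], and also [10]). *There is $c>0$ such that every deterministic procedure that finds a three-coloured small triangle in every Sperner colouring inspects at least $cn$ vertices in the worst case, for all large $n$.*

**Lemma 2.5.** *Let $x_1,\dots,x_N\in C$, and put $f_b(y)=\sum_j\exp(-b\|x_j-y\|^2/2)$ for $b>0$. Then $f_b$ attains its maximum over $H$ at some $y\in\operatorname{conv}\{x_j\}$. Choose the index $j$ with probability $\exp(-b\|x_j-y\|^2/2)/f_b(y)$, and set $X=x_j$ and $\sigma^2=\mathbb E\|X-y\|^2$. Then $\mathbb EX=y$,*

$$\mathbb P(\langle e,X-y\rangle\ge t)\le \exp(-bt^2/2)\quad\text{for }\|e\|=1,\ t\ge0,\tag{2.2}$$

*and $\max f_{2b}\ge \exp(-b\sigma^2/2)\max f_b$.*

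*Proof.* Projection onto the compact set $\operatorname{conv}\{x_j\}$ does not decrease $f_b$, so the maximum is attained there. The inequality $f_b(y+h)\le f_b(y)$ reads

$$\mathbb E\exp(b\langle h,X-y\rangle)\le\exp(b\|h\|^2/2).$$

Jensen's inequality with $h=\mathbb EX-y$ gives $\mathbb EX=y$. Markov's inequality with $h=te$ gives (2.2). Finally, $f_{2b}(y)=f_b(y)\,\mathbb E\exp(-b\|X-y\|^2/2)$, and Jensen's inequality gives the last assertion. □

## 3. Main Results

Throughout this section we assume the following.

- $C$ is nonempty, closed and convex, with $\operatorname{diam}C\le D$, where $0<D<\infty$.
- $M:H\to2^H$ is maximal monotone and $\operatorname{dom}M\subset C$.
- $A=\sum_iA_i$ is a finite or countable sum of uniformly continuous quasimonotone operators $A_i:C\to H$, and $\sum_i\sup_C\|A_i\|\le G<\infty$.

Put

$$\omega_i(t)=\sup\{\|A_ix-A_iy\|:x,y\in C,\ \|x-y\|\le t\},\qquad\omega=\sum_i\omega_i.$$

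By dominated convergence, $\omega(t)\to0$ as $t\to0$. Given $\varepsilon>0$, we can therefore choose $\kappa\ge2$ with

$$\omega(D/\kappa)\le\varepsilon.\tag{3.1}$$

Fix $x_0\in C$. Replace $C$ by $(C-x_0)/D$, and replace each operator $B$ by $\varepsilon^{-1}B(x_0+D\,\cdot)$. This divides the gap by $\varepsilon D$ and replaces $G$ by $G/\varepsilon$. We describe and analyze the algorithm in these units, so that $0\in C$ and $D=\varepsilon=1$. Subdividing the segment $[x,y]$ gives

$$\|A_ix-A_iy\|\le\omega_i(1/\kappa)(1+\kappa\|x-y\|),\qquad \|Ax-Ay\|\le1+\kappa\|x-y\|.\tag{3.2}$$

**Algorithm 3.1.**

**Initial step:** Set

$$\nu=\lfloor\kappa^2G\rfloor+1,\quad\lambda=1+\log(2\nu),\quad d=72\kappa^2\lambda,\quad p=\lceil\log_2(d\kappa^2/4)\rceil,$$

$$\eta=\tfrac12\kappa^{-4},\qquad N=\lceil18(p+1)\kappa^{12}e^{1+pd}\rceil.$$

Put $k_l(x,y)=\exp(-2^l\|x-y\|^2/2)$ and $\widehat C=\{(x,s)\in C\times\mathbb R:\|x\|^2\le s\le1\}$. Define $T:C\to C$ by

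$$Tx=J_\eta^M(x-\eta(Ax+x)).$$

**Iterative steps:** For $n=1,\dots,N$, do the following.

*Step 1.* Find $\xi_n=(x_n,s_n)$ such that

$$\xi_n=P_{\widehat C}(h_n),\qquad h_n=\sum_{j<n}\sum_{l=0}^pk_l(x_n,x_j)(\zeta_j-\xi_j),\tag{3.3}$$

where $P_{\widehat C}$ is the metric projection.

*Step 2.* Calculate $\zeta_n=(Tx_n,\|Tx_n\|^2)$.

**Final step:** Choose a maximizer $y\in\operatorname{conv}\{x_j\}$ of $\sum_jk_p(x_j,\cdot)$, and return

$$\bar z=\frac{\sum_jk_p(x_j,y)Tx_j}{\sum_jk_p(x_j,y)}.$$

Only Step 2 evaluates $A$ or the resolvent.

**Lemma 3.1.** *Equation (3.3) has a solution. For any choice of solutions,*

$$\Big\|\sum_{j=1}^Nk_l(x_j,y)(\zeta_j-\xi_j)\Big\|\le\sqrt{2(p+1)N}\qquad(0\le l\le p,\ y\in H).\tag{3.4}$$

*Proof.* Write $r_j=\zeta_j-\xi_j$, and let $x(h)$ be the first component of $P_{\widehat C}h$. The map $h\mapsto\sum_{j<n}\sum_lk_l(x(h),x_j)r_j$ is a bounded continuous self-map of the finite-dimensional space spanned by $r_1,\dots,r_{n-1}$. Brouwer's theorem gives a fixed point, and hence a solution of (3.3).

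Let $\phi_l$ represent $k_l$ as in Lemma 2.1, and consider the Hilbert space tensors $S_{l,n}=\sum_{j\le n}\phi_l(x_j)\otimes r_j$. Since $\zeta_n\in\widehat C$, the projection inequality gives

$$2\langle h_n,r_n\rangle\le2\langle\xi_n,r_n\rangle\le\|\zeta_n\|^2-\|r_n\|^2.$$

Both $\|\zeta_n\|^2$ and $\|r_n\|^2$ are at most $2$. Therefore

$$\sum_l\big(\|S_{l,n}\|^2-\|S_{l,n-1}\|^2\big)=2\langle h_n,r_n\rangle+(p+1)\|r_n\|^2\le2(p+1).$$

Thus $\|S_{l,N}\|^2\le2(p+1)N$. Pairing the first factor of $S_{l,N}$ with the unit vector $\phi_l(y)$ proves (3.4). □

**Lemma 3.2.** *Let $\operatorname{diam}C\le1$, let $B:C\to H$ be quasimonotone, and let $y\in C$. Let $X$ be a random point of $C$ that takes finitely many values and satisfies (2.2). Then, for every integer $\nu\ge1$,*

$$\mathbb E\langle BX-By,y-X\rangle\le\frac{\|By\|}{\nu}+\Big(\frac{2(1+\log(2\nu))}{b}\Big)^{1/2}\big(\mathbb E\|BX-By\|^2\big)^{1/2}.$$

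*Proof.* Put $Rx=Bx-By$, $\delta=\|By\|/\nu$, and

$$\psi(x)=\frac{(\langle Rx,y-x\rangle-\delta)_+}{\|Rx\|},$$

with $\psi(x)=0$ if $Rx=0$. Partition $C$ into at most $\nu$ slices, on each of which $\langle By,\cdot\rangle$ varies by at most $\delta$. Fix $t\ge0$, and let $S$ be the part of one slice on which $\psi>t$. For $x,x'\in S$,

$$\begin{aligned}\langle Bx,x'-x\rangle&=\langle By,x'-x\rangle+\langle Rx,y-x\rangle-\langle Rx,y-x'\rangle\\&>t\|Rx\|-\langle Rx,y-x'\rangle.\end{aligned}$$

Write $x\triangleright x'$ if $\langle Rx,y-x'\rangle\ge t\|Rx\|$. By quasimonotonicity, $\langle Bx,x'-x\rangle$ and $\langle Bx',x-x'\rangle$ cannot both be positive. Hence $x\triangleright x'$ or $x'\triangleright x$ for all $x,x'\in S$, including $x=x'$.

Let $X'$ be an independent copy of $X$. By symmetry, and by (2.2) with $e=-Rx/\|Rx\|$,

$$\mathbb P(X\in S)^2\le2\,\mathbb P(X,X'\in S,\ X\triangleright X')\le2\,\mathbb P(X\in S)e^{-bt^2/2}.$$

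Summing over the slices gives $\mathbb P(\psi(X)>t)\le2\nu e^{-bt^2/2}$. Consequently,

$$\mathbb E\psi(X)^2\le\int_0^\infty\min\{1,2\nu e^{-bu/2}\}\,du=\frac{2(1+\log(2\nu))}{b}.$$

Since $\langle RX,y-X\rangle\le\delta+\|RX\|\psi(X)$, the Cauchy–Schwarz inequality completes the proof. □

**Theorem 3.1.** *Let $\varepsilon>0$ and $\kappa\ge2$ satisfy (3.1). In the original units, Algorithm 3.1 returns $\bar z\in C$ with $\operatorname{gap}(\bar z)\le5\varepsilon D$. It evaluates $A$ and a resolvent of $M$ at most*

$$\exp\big(c\,\kappa^2\log^2(\kappa+G/\varepsilon)\big)$$

*times each, where $c$ is an absolute constant.*

*Proof.* We work in the normalized units. Both $\lambda$ and $p$ are $O(\log(\kappa+G))$, which gives the bound on $N$.

For $0\le l\le p$, apply Lemma 2.5 to $x_1,\dots,x_N$ with $b=2^l$. For $l=p$, use the maximizer chosen in the final step. Denote the maximizer, the maximum, the expectation and the variance by $y_l$, $W_l$, $\mathbb E_l$ and $\sigma_l^2$. Call $l$ *good* if

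$$W_l\ge Ne^{-(1+ld)/2}.$$

We divide the proof into four claims.

**Claim 1.** If $l$ is good, then

$$\|\mathbb E_lTX-y_l\|\le\kappa^{-6},\qquad\mathbb E_l\big(\|X-v\|^2-\|TX-v\|^2\big)\le\kappa^{-6}\quad\forall v\in C.\tag{3.5}$$

Indeed, (3.4) and the choice of $N$ give $\|\mathbb E_l(\zeta_j-\xi_j)\|\le\kappa^{-6}/3$. The first inequality follows because $\mathbb E_lX=y_l$. The second follows from $\|v\|\le1$ and

$$\|x_j-v\|^2-\|Tx_j-v\|^2\le s_j-\|Tx_j\|^2+2\langle v,Tx_j-x_j\rangle.$$

**Claim 2.** If $l$ is good, then $\sigma_l^2\le\max\{4\kappa^{-2},2^{-l}d\}$.

We drop the subscript $l$. By (3.2), $\|(Ax+x)-(Ay+y)\|\le\kappa+2\le2\kappa$ on $C$. Since the resolvent is nonexpansive,

$$\|Tx-Ty\|^2\le(1-2\eta)\|x-y\|^2+2\eta\langle Ax-Ay,y-x\rangle+4\eta^2\kappa^2.$$

On the other hand, $\mathbb EX=y$ and (3.5) with $v=Ty$ give

$$\sigma^2\le\mathbb E\|X-Ty\|^2\le\mathbb E\|TX-Ty\|^2+\kappa^{-6}.$$

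Combining these inequalities and dividing by $2\eta=\kappa^{-4}$, we obtain

$$\sigma^2\le\mathbb E\langle AX-Ay,y-X\rangle+2\kappa^{-2}.$$

By (3.2), $(\mathbb E\|A_iX-A_iy\|^2)^{1/2}\le\omega_i(1/\kappa)(1+\kappa\sigma)$. Applying Lemma 3.2 to each $A_i$ and adding, we get

$$\sigma^2\le3\kappa^{-2}+\sqrt{2\lambda/b}\,(1+\kappa\sigma).$$

If $\sigma\ge2/\kappa$, the right side is at most $\frac34\sigma^2+\frac32\kappa\sigma\sqrt{2\lambda/b}$. In that case $b\sigma^2\le72\kappa^2\lambda=d$, as required.

**Claim 3.** Every $l\le p$ is good, and $\sigma_p\le2/\kappa$.

The index $0$ is good because $\operatorname{diam}C\le1$. Let $l<p$ be good. Since $2^l<d\kappa^2/4$, Claim 2 gives $2^l\sigma_l^2\le d$. By Lemma 2.5, $W_{l+1}\ge e^{-d/2}W_l$, so $l+1$ is good. Finally, $2^{-p}d\le4\kappa^{-2}$, and Claim 2 gives $\sigma_p\le2/\kappa$.

**Claim 4.** The output $\bar z=\mathbb E_pTX$ satisfies $\operatorname{gap}(\bar z)\le5$.

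Let $v^*\in Mv$. Since $\eta^{-1}(X-TX)-AX-X\in M(TX)$, the monotonicity of $M$ gives

$$\begin{aligned}\langle A\bar z+v^*,TX-v\rangle&\le\langle A\bar z-AX-X,TX-v\rangle+\eta^{-1}\langle X-TX,TX-v\rangle\\&\le\|A\bar z-AX\|+1+\frac{\|X-v\|^2-\|TX-v\|^2}{2\eta}.\end{aligned}$$

Take expectations and use (3.2), (3.5) and Claim 3. This yields

$$\langle A\bar z+v^*,\bar z-v\rangle\le1+\kappa(\sigma_p+\kappa^{-6})+1+\kappa^{-2}\le5.\qquad\square$$

**Theorem 3.2.** *Suppose in addition that $M$ is $\mu$-strongly monotone for some $\mu>0$. Then the solution set $\Omega$ of (1.4) is nonempty and norm compact. If $\bar z_n$ are outputs of Algorithm 3.1 for tolerances $\varepsilon_n\to0$, then $\operatorname{dist}(\bar z_n,\Omega)\to0$.*

*Proof.* By Theorem 3.1, it suffices to show that every sequence $\{x_n\}\subset C$ with $\operatorname{gap}(x_n)\to0$ has a subsequence converging in norm to a solution.

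By a diagonal argument, we may assume that $x_n\rightharpoonup x$, that $\|x_n-x\|\to r$, and that for every $i$

$$A_ix_n\rightharpoonup a_i,\qquad\langle A_ix_n,x_n-x\rangle\to\gamma_i.$$

Let $k\to\infty$ and then $n\to\infty$. Both $\langle A_ix_n,x_n-x_k\rangle$ and $\langle A_ix_k,x_k-x_n\rangle$ tend to $\gamma_i$. Their maximum is nonnegative by quasimonotonicity, so $\gamma_i\ge0$. Dominated convergence gives

$$\lim_n\lim_k\langle Ax_n-Ax_k,x_n-x_k\rangle=2\sum_i\gamma_i\ge0.$$

Put $z_n=J_1^M(x_n-Ax_n)$ and $w_n=x_n-z_n-Ax_n\in Mz_n$. By (2.1), $x_n-z_n\to0$. Taking the same iterated limit in

$$\mu\|z_n-z_k\|^2\le\langle w_n-w_k,z_n-z_k\rangle$$

gives $2\mu r^2\le-2\sum_i\gamma_i\le0$. Hence $x_n\to x$, and by continuity $x=J_1^M(x-Ax)$. □

**Remark 3.1.** Without strong monotonicity, exact solutions may not exist. Let $S$ be the right shift on $\ell^2$. The map $Ux=(1-\|x\|)e_1+Sx$, a version of Kakutani's example [16], sends the unit ball into itself and has no fixed point. Testing with $Ux$ shows that the VIP for $I-U$ on the ball has no solution. However,

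$$x-Ux=(x-Sx-2e_1)+(1+\|x\|)e_1$$

is the sum of a monotone operator and a pseudomonotone one, both Lipschitzian.

**Corollary 3.1.** *Let $F_1,F_2$ be maximal monotone with domains in $C$, and let $A_1,A_2:C\to H$ be uniformly continuous and quasimonotone. Let $\mu_i>0$, and let $I-\mu_iB_i:C\to H$ be nonexpansive for $i=1,2$. For every $\varepsilon>0$, Algorithm 3.1 can be used to find $(u,v)\in C\times C$ with*

$$\|u-J_{\mu_1}^{F_1}(v-\mu_1B_1v-\mu_1A_1u)\|^2+\|v-J_{\mu_2}^{F_2}(u-\mu_2B_2u-\mu_2A_2v)\|^2\le\varepsilon.$$

*The number of evaluations depends only on $\varepsilon$, $D$, and the bounds and moduli of continuity of $\mu_iA_i$ and $\mu_iB_i$. If $F_1,F_2$ are strongly monotone, then (1.3) has a solution.*

*Proof.* On $C\times C$, take $M(u,v)=\mu_1F_1u\times\mu_2F_2v$ and the three summands

$$(u-v+\mu_1B_1v,\ v-u+\mu_2B_2u),\qquad(\mu_1A_1u,0),\qquad(0,\mu_2A_2v).$$

The first is the identity minus a nonexpansive map, so it is monotone. The other two are quasimonotone. All three are uniformly continuous on a bounded convex set, and hence bounded. Apply Theorems 3.1 and 3.2 and (2.1). □

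The hypothesis on $B_i$ holds if $B_i$ is $\alpha_i$-inverse-strongly monotone and $\mu_i\le2\alpha_i$, which includes the range used in [3].

We now turn to lower bounds. Let $\mathcal A(C,D,L)$ consist of the finite sums of pseudomonotone operators $A_i:C\to H$ such that

$$\sum_i\operatorname{Lip}(A_i)\le L,\qquad\sum_i\sup_C\|A_i\|\le LD.\tag{3.6}$$

Let $\mathcal N(\kappa)$ be the least $N$ with the following property: for all $H$, $C$, $D\ge\operatorname{diam}C$ and $L>0$, some method solves the VIP for every $A\in\mathcal A(C,D,L)$ with gap at most $LD^2/\kappa$, using at most $N$ evaluations.

The next lemma is a version of the constructions in [12, 18], with the norms that we need.

**Lemma 3.3.** *There is an absolute constant $\Lambda\ge3$ with the following property. For every $K\ge1$ there is a map $g$ from $\mathbb R^{\{0,\dots,K\}}$ into the probability vectors on $\{0,\dots,K\}$ such that:*

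*(i) $\|g(a)-g(a')\|_1\le\Lambda\|a-a'\|_\infty$;*

*(ii) if $1\le n\le K$ and $a_j\le0.1$ for all $j\ge n$, then $g(a)$ is supported in $\{0,\dots,n\}$ and is unchanged when these $a_j$ are replaced by zero;*

*(iii) if $\|a-g(a)\|_\infty\le0.1$, then $a_K>0.1$.*

*Proof.* Let $\gamma$ be the piecewise affine path through the unit vectors, $\gamma(j)=e_j$, extended by constants outside $[0,K]$. Put

$$b_j=\Big(a_j-\max\big(\{0.1\}\cup\{a_k:|k-j|\ge2\}\big)\Big)_+,\qquad\rho=\sum_jb_j.$$

The support of $b$ has at most two elements, and they are adjacent. So if $\rho>0$, then $b=\rho\gamma(t)$ for a unique $t\in[0,K]$.

Let $s(\rho)$ equal $0$ for $\rho\le0.1$ and $1$ for $\rho\ge0.2$. Let $h(\rho)$ equal $-1$ for $\rho\le0.2$ and $1$ for $\rho\ge0.3$. Interpolate both functions affinely. Define

$$g(a)=(1-s(\rho))e_0+s(\rho)\gamma(t+h(\rho)),$$

with $g(a)=e_0$ if $\rho=0$.

(i) The vector $b-b'$ has at most four nonzero entries, so $|\rho-\rho'|\le\|b-b'\|_1\le8\|a-a'\|_\infty$. If $\min\{\rho,\rho'\}\le0.1$, then $\|g(a)-g(a')\|_1\le2|s(\rho)-s(\rho')|$. Otherwise,

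$$\min\{1,|t-t'|\}\le\|\gamma(t)-\gamma(t')\|_1\le20\|b-b'\|_1,$$

and

$$\|g(a)-g(a')\|_1\le2|s(\rho)-s(\rho')|+2|h(\rho)-h(\rho')|+2\min\{1,|t-t'|\}.$$

This proves (i).

(ii) Entries that are at most $0.1$ do not affect $b$, and $b$ is supported in $\{0,\dots,n-1\}$. Hence $t+h(\rho)\le n$ whenever $\rho>0$.

(iii) The hypothesis gives $\operatorname{supp}b\subset\operatorname{supp}g(a)$. We first show that $g(a)$ lies on the path. This is clear if $s(\rho)\in\{0,1\}$. If $0<s(\rho)<1$, then $h(\rho)=-1$. If we had $t>1$, the index $\lceil t\rceil$ would belong to $\operatorname{supp}b$ but not to $\operatorname{supp}g(a)$. So $t\le1$ and $g(a)=e_0$.

Thus $g(a)$ is supported on one index or on two adjacent ones, and $a_k\le0.1$ off this support. On the support, $b_j=(a_j-0.1)_+\ge g_j(a)-0.2$. Hence $\rho\ge0.6$ and $g(a)=\gamma(t+1)$. Now $\lfloor t\rfloor\in\operatorname{supp}b\subset\operatorname{supp}\gamma(t+1)$, which forces $t=K$. Therefore $b_K>0$ and $a_K>0.1$. □

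**Theorem 3.3.** *There are absolute constants $c,c'>0$ such that, for all sufficiently large $\kappa$,*

$$\exp(c\kappa^2)\le\mathcal N(\kappa)\le\exp(c'\kappa^2\log^2\kappa).$$

*The lower bound holds on a Euclidean ball, even if each evaluation returns the values of all summands.*

*Proof.* For the upper bound, apply Theorem 3.1 with $M=N_C$, $G=LD$, $\varepsilon=LD/(5\kappa)$, and $5\kappa$ in place of $\kappa$.

For the lower bound, put $r=\lfloor(\kappa/(3200\Lambda))^2\rfloor$, and let $C$ be the unit ball of $\mathbb R^r$. Put $D=2$, $L=2\Lambda\sqrt r$ and $\delta=1/20$. Then $LD^2/\kappa\le\delta^2$. For $v_0,\dots,v_K\in\{\pm r^{-1/2}\}^r$, define

$$a(x)=(\langle x,v_j\rangle)_{j=0}^K,\qquad\Pi x=\sum_jg_j(a(x))v_j\in C,\qquad A=I-\Pi.$$

**Claim 1.** $A\in\mathcal A(C,D,L)$.

Let $f_1,\dots,f_r$ be the standard basis of $\mathbb R^r$. Then $A=\sum_{i=0}^rA_i$, where

$$A_0x=x-2r^{-1/2}\sum_{i=1}^rf_i,\qquad A_ix=\big(2r^{-1/2}-(\Pi x)_i\big)f_i\quad(1\le i\le r).$$

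The operator $A_0$ is monotone. Since $|(\Pi x)_i|\le r^{-1/2}$, every other $A_i$ is a positive function times a constant vector, and so is pseudomonotone. By Lemma 3.3(i), its Lipschitz constant is at most $\Lambda r^{-1/2}$. The two sums in (3.6) are therefore at most $1+\Lambda\sqrt r\le L$ and $3+3\sqrt r\le LD$. Note that $x$ and $Ax$ determine all the values $A_ix$.

**Claim 2.** Suppose that $|\langle v_j,v_k\rangle|\le\delta$ for $j\ne k$. If $\operatorname{gap}(x)\le\delta^2$, then $\langle x,v_K\rangle>0.1$.

Testing the gap with $\Pi x$ gives $\|x-\Pi x\|\le\delta$. Also $|\langle\Pi x,v_j\rangle-g_j(a(x))|\le\delta$ for every $j$. Hence $\|a(x)-g(a(x))\|_\infty\le0.1$, and Lemma 3.3(iii) applies.

**Claim 3.** A method that uses $N$ evaluations fails on some such $A$ if $4(N+1)<e^{r/800}$.

Put $K=N+1$, and regard the output as a last query $x_K$. Fix any $v_0$. When the query $x_n$ is made, choose $v_n$ so that its inner products with $x_1,\dots,x_n$ and $v_0,\dots,v_{n-1}$ have modulus at most $\delta$. This is possible by Lemma 2.2, because $4ne^{-r/800}<1$.

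Answer the query using the formula for $A$, with $a_j(x_n)$ replaced by zero for $j\ge n$. By Lemma 3.3(ii), this answer involves only $v_0,\dots,v_n$, and it agrees with the operator obtained after all the vectors have been chosen. Since $\langle x_K,v_K\rangle\le\delta$, Claim 2 gives $\operatorname{gap}(x_K)>\delta^2$.

As $r$ is of order $\kappa^2$, the lower bound follows. □

This construction uses a growing number of summands. To keep their number fixed, we need a different source of pseudomonotone operators.

**Lemma 3.4.** *Let $\|a_j\|\le R$ for $0\le j<K$, let $\beta>0$, and suppose that $\langle a_0,x\rangle\ge1/8$ on $C$. Put*

$$w_j(x)=e^{\beta(\langle a_j,x\rangle-1/8)},\qquad p_j(x)=\min\Big\{w_j(x),\Big(1-\sum_{l>j}w_l(x)\Big)_+\Big\},$$

*and $Vx=\sum_jp_j(x)a_j$. Then $p(x)$ is a probability vector, and $V$ is pseudomonotone and $2\beta R^2$-Lipschitzian on $C$. Moreover, $p_j(x)=0$ for $j<\max\{l:\langle a_l,x\rangle\ge1/8\}$, and*

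$$\langle Vx,x\rangle\ge\tfrac18-\beta^{-1}\log K.\tag{3.7}$$

*Proof.* We have $\sum_{l\ge j}p_l=\min\{1,\sum_{l\ge j}w_l\}$ and $w_0\ge1$. This gives the assertions about $p$. Since $p_j\le w_j$ and $\sum_jp_j\log p_j\ge-\log K$, inequality (3.7) follows.

Write $p_j=\theta_jw_j$. The vector $\theta$ has the form $(0,\dots,0,\tau,1,\dots,1)$ with $0<\tau\le1$, and any two such vectors are comparable coordinatewise. We use primes for quantities evaluated at a second point $x'$.

Suppose that $\langle Vx,x'-x\rangle\ge0$. By Jensen's inequality,

$$\sum_j\theta_jw_j'=\sum_jp_je^{\beta\langle a_j,x'-x\rangle}\ge1=\sum_j\theta_j'w_j'.$$

Hence $\theta\ge\theta'$, and so

$$\sum_jp_j'e^{\beta\langle a_j,x-x'\rangle}=\sum_j\theta_j'w_j\le1.$$

Jensen's inequality now gives $\langle Vx',x'-x\rangle\ge0$. Thus $V$ is pseudomonotone.

For arbitrary $x,x'$ we may assume that $\theta\ge\theta'$. Then $p_j\ge p_j'e^{-\beta R\|x-x'\|}$, so

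$$\|p-p'\|_1=2\sum_j(p_j'-p_j)_+\le2\beta R\|x-x'\|.$$

This gives the Lipschitz bound. □

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, there are a polytope $C$ in a Euclidean space of dimension at most $\kappa$, and numbers $D\ge\operatorname{diam}C$ and $L>0$, such that any method that solves the VIP with gap at most $LD^2/\kappa$ for all sums of three pseudomonotone operators satisfying (3.6) needs at least $\exp(c\kappa^{1/3})$ evaluations in the worst case. This holds even if each evaluation returns all three values.*

*Proof.* Let $m$ be a large integer. Put $K=2^m$, $Q=K/2$ and $\delta=10^{-5}$.

Consider the Euclidean space indexed by the dyadic subintervals of $\{0,\dots,K-1\}$. Let $u_k$ be the indicator of the $m+1$ intervals containing $k$. Let $a_j$ be the indicator of a partition of $\{j,\dots,K-1\}$ into at most $m$ dyadic intervals. Then $\langle a_j,u_k\rangle=\mathbf 1_{k\ge j}$. By Lemma 2.3, we may replace these by vectors in $\mathbb R^r$, with $r=O(m^3)$, whose squared norms are at most $2m$ and which satisfy

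$$|\langle a_j,u_k\rangle-\mathbf 1_{k\ge j}|\le\delta.$$

For $k\in\mathbb Z_+^3$, write $|k|=k_1+k_2+k_3$ and $u(k)=(u_{k_1},u_{k_2},u_{k_3})$. Put

$$\Delta=\{k:|k|=Q\},\qquad\Delta^+=\{k:Q\le|k|\le Q+2\},\qquad C=\operatorname{conv}u(\Delta).$$

Every $x=(x^1,x^2,x^3)\in C$ equals $\mathbb Eu(Y)$ for some random $Y\in\Delta$. The numbers $\ell_{ij}(x)=\langle a_j,x^i\rangle$ then satisfy

$$|\ell_{ij}(x)-\mathbb P(Y_i\ge j)|\le\delta.\tag{3.8}$$

Let $V_i$ be the operator of Lemma 3.4 with $\beta=16\log K$ and with the vectors $a_j$ placed in the $i$th block. Put $q_i(x)=\max\{j:\ell_{ij}(x)\ge1/8\}\le Q$. Lemma 3.4 and (3.8) give, for $k\in\Delta$,

$$\langle V_ix,x-u(k)\rangle\ge\begin{cases}1/17&\text{if }k_i<q_i(x),\\-2\delta&\text{if }k_i=0,\\-2&\text{always.}\end{cases}\tag{3.9}$$

For $k\in\Delta^+$, define

$$\varphi_k(x)=\min\Big\{1,\big(2-8\max_i\ell_{i,k_i+1}(x)\big)_+\Big\}.$$

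**Claim 1.** We have $|q(x)|\ge Q$. Moreover, there is $k^0\in\Delta$, depending only on $x$, such that $k^0\le k$ coordinatewise whenever $\varphi_k(x)>0$.

By (3.8), $\mathbb P(Y_i>q_i(x))<1/3$ for each $i$. So $Y\le q(x)$ with positive probability, and $|q(x)|\ge Q$. If some $\varphi_k(x)$ is positive, let $\underline k$ be the coordinatewise minimum of all such $k$. Then $\mathbb P(Y_i>\underline k_i)<1/4+\delta<1/3$ for each $i$, so some value $k^0$ of $Y$ satisfies $k^0\le\underline k$. This proves the claim.

Now take a Sperner colouring with $n=Q/16$. Let $\pi_i$ be the piecewise affine interpolant of the indicator of colour $i$. Then $\sum_i\pi_i=1$, and each $\pi_i$ is $n$-Lipschitzian for the $\ell^1$ norm. For $k\in\Delta^+$, let $\operatorname{col}(k)$ be the first index $i$ that maximizes $\pi_i(k/|k|)$. The boundary condition gives $k_{\operatorname{col}(k)}>0$. Define

$$\chi_i=\max\{\varphi_k:k\in\Delta^+,\ \operatorname{col}(k)=i\},\qquad A_i=(0.01+\chi_i)V_i.$$

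Each $A_i$ is pseudomonotone, has norm $O(\sqrt m)$, and has Lipschitz constant $O(m^2)$. So (3.6) holds with $D=5\sqrt m$ and $L=c_1m^2$, where $c_1$ is absolute. Choose $m=\lfloor c_0\kappa^{1/3}\rfloor$, with an absolute $c_0>0$ so small that $LD^2/\kappa\le10^{-4}$ and $3r\le\kappa$.

**Claim 2.** If $\operatorname{gap}(x)\le10^{-4}$, then $\chi_1(x),\chi_2(x),\chi_3(x)>0$.

Write $q=q(x)$. If $|q|\ge Q+3$, choose $k\in\Delta$ with $k_i\le(q_i-1)_+$ for all $i$. Testing the gap with $u(k)$ and using (3.9), we get

$$\operatorname{gap}(x)\ge\frac{0.01}{17}-8\delta>10^{-4},$$

a contradiction. Hence $q\in\Delta^+$ and $\varphi_q(x)=1$. For $j=\operatorname{col}(q)$, we thus have $\chi_j(x)=1$ and $q_j>0$.

Suppose that $\chi_i(x)=0$ for some $i$, which necessarily differs from $j$. Test the gap with $u(k)$, where $k_i=Q$ and the other coordinates of $k$ are zero. Then (3.9) gives

$$\operatorname{gap}(x)\ge\frac1{17}-0.02-4\delta>10^{-4},$$

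again a contradiction.

**Claim 3.** A successful method with $N$ evaluations finds a three-coloured triangle after inspecting at most $30N$ vertices.

By Claim 1, at most ten of the numbers $\varphi_k(x)$ are positive at any point $x$. Each value $\operatorname{col}(k)$ is determined by three vertices. So $A_1x,A_2x,A_3x$ can be computed from at most thirty vertices.

Let $x$ be the output, and let $k^0$ be given by Claim 1. By Claim 2, for each $i$ there is $k\in\Delta^+$ with $k\ge k^0$ and $\pi_i(k/|k|)\ge1/3$. Since $\|k/|k|-k^0/Q\|_1\le4/Q$, we obtain

$$\pi_i(k^0/Q)\ge\tfrac13-\tfrac14>0\qquad(i=1,2,3).$$

Any small triangle containing $k^0/Q$ therefore carries all three colours.

By Lemma 2.4, $N$ is at least a constant multiple of $2^m$. This proves the theorem. □

**Remark 3.2.** For a fixed number of at least three pseudomonotone summands, Theorems 3.1 and 3.4 place the logarithm of the complexity between the orders $\kappa^{1/3}$ and $\kappa^2\log^2\kappa$. We do not know the exact power in that case. Nor do we know whether two pseudomonotone summands admit a polynomial bound.
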